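# Tour length plus waiting time for autonomous shuttles: tight bounds for the online PDP in tram mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shuttles of capacity Cap run in one direction on a circuit with $n$ arcs and serve passengers who are released over time. We minimize the total tour length plus the total waiting time. Travel times are neglected, groups may be split, and no ride passes through the origin of the circuit. If vehicles wait only at the origin, the optimal competitive ratio is $\Theta(\log n/\log\log n)$. For a single vehicle that may also wait at stations, it is $\Theta(\sqrt n)$. Both results hold for every capacity, with deterministic algorithms and with lower bounds that allow randomization. If vehicles wait only at the origin, we also obtain a constant ratio on a two-way line, and a ratio of $O(\log H/\log\log H)$ on any network whose subtours carry at most $H$ passengers.

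## 1 Introduction

Bsaybes, Quilliot and Wagler [1] study fleets of autonomous shuttles, called VIPAs, which carry passengers within a closed site. They distinguish three modes of operation:

- *Tram mode:* the vehicles follow a circuit in a fixed direction.
- *Elevator mode:* a vehicle stays on a line and may reverse.
- *Taxi mode:* the vehicles are routed freely in the network.

Each mode gives an online Pickup-and-Delivery Problem (PDP). The objective in [1] is the total tour length. On a circuit with $n$ unit arcs, their general tram algorithm has competitive ratio $\mathrm{Cap}\cdot n$. Their better ratios for special traffic come from waiting until a vehicle is full, which that objective does not penalize. Waiting time and the taxi mode are left there as future work.

An operator has to balance distance against waiting. Offline, Molenbruch et al. [2] minimize a weighted sum of laps and journey times on a circuit, and Trotta et al. [3] classify the complexity of the PDP on rings. We determine how well this balance can be struck online. Our main result is that, when vehicles wait only at the origin, the optimal ratio in tram mode is $\Theta(\log n/\log\log n)$, whatever the capacity.

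We use the standard convention of online service with delay [4], in which movement is charged but takes no time. The closest results we know are the following.

- With one arc and unbounded capacity, our problem is TCP acknowledgment [5].
- With waiting only at the origin, it is a case of online set aggregation. For $m$ requests with general waiting costs, Carrasco et al. [6] prove a tight ratio of $\Theta(\log m)$. Our bounds do not grow with $m$. Theorem 5 also improves on the logarithm for all subadditive service costs, provided that every request waits at the same linear rate and a bound on $m$ is known.
- Superconstant lower bounds are known for set cover with delay [7, 8]. They use specially built set systems and requests of different urgency. Our lower bound needs only intervals and identical passengers.
- Bienkowski et al. [9] prove a ratio of $\Theta(\log n/\log\log n)$ for an uncapacitated server on a two-way line. Their lower bound relies on hidden deadlines, whereas all waiting costs are known here.

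Several of our ingredients have precedents. Azar and Touitou [10] use prize-collecting subproblems for problems with delay. Recursive adversaries occur in [7, 8], and Lu et al. [11] use an adversary that reveals late which of several groups cannot share a service. To our knowledge, the new step is to realize such an adversary on a circuit with a constant gain per level. The offline schedule resolves conflicts between levels by postponing a small fraction of the passengers, which no online algorithm can identify in time.

Section 2 gives the model and Section 3 the traffic scenarios. Section 4 treats the three modes in turn.

## 2 Problem description and model

A circuit $C$ has stations $v_0,v_1,\dots,v_n=v_0$ and $n$ arcs $(v_{i-1},v_i)$. Its origin is $v_0$. As in the offline tram model of [1], no ride has $v_0$ in its interior, and a request for several passengers is split into single passengers. A *passenger* $j$ thus has

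- a release date $t_j\ge 0$, at which it becomes known, and
- a nonempty path $I_j$ of consecutive arcs.

A *subtour* is one round of $C$. It carries each of its passengers over that passenger's whole path, with at most Cap passengers on each arc. For a set $Y$ of passengers, let $\omega(Y)$ be the largest number of them using one arc. By coloring the interval graph of their paths [1], the least number of subtours serving $Y$ is
$$f(Y)=\lceil \omega(Y)/\mathrm{Cap}\rceil .$$

Moves take no time. The *waiting time* of a passenger runs from its release to its delivery. A schedule $S$ must serve all passengers of the finite sequence $\sigma$, and it costs
$$\mathrm{TTL}(S)+\mathrm{TWT}(S),$$
its total tour length plus its total waiting time. Every subtour that is begun is charged in full. We choose units so that $|C|=1$. A different positive weight on waiting only rescales time.

We consider two operating rules. Each binds both the online algorithm and the adversary.

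- *Waiting at the origin.* A subtour is performed at a single instant and serves passengers released by then. The tram algorithms of [1] also wait only at the origin. The number of VIPAs is irrelevant under this rule, which applies everywhere except in Section 4.2.
- *Waiting at stations.* There is one VIPA. It may stand at any station, with or without passengers on board, as the adversary of [1] does.

An online algorithm ALG is *$(\alpha,\beta)$-competitive* if
$$\mathbb E[\mathrm{ALG}(\sigma)]\le \alpha\,\mathrm{TTL}(S)+\beta\,\mathrm{TWT}(S)$$
for every fixed sequence $\sigma$ and every schedule $S$ for $\sigma$. It is *$c$-competitive* if it is $(c,c)$-competitive. Logarithms are to base 2 unless indicated.

## 3 Scenarios: traffic patterns on a circuit

A sequence has *width at most $h$* if some set of $h$ arcs meets the path of every passenger. This covers the following scenarios of [1].

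- *Morning/evening:* all rides start, respectively end, at the origin, so $h=1$.
- *Lunch time:* each ride starts or ends at the origin, so $h=2$.
- *Other periods:* rides are arbitrary, so $h=n$.

A subtour then carries at most $h\cdot\mathrm{Cap}$ passengers. Our algorithm needs to know $h$, but not the arcs.

## 4 Online algorithms and competitive analysis

### 4.1 Tram mode with waiting at the origin

Fix an integer $D\ge2$, and put
$$\ell=\lceil\log_D h\rceil,\qquad \delta_i=D^{\,i-\ell}/\mathrm{Cap}\quad(0\le i\le \ell).$$

**SIW ("Start If Worthwhile").** Keep queues $Q_0,\dots,Q_\ell$. Released passengers enter $Q_0$.

- *Stage $i<\ell$.* At every multiple of $\delta_i$, let $X$ be the content of $Q_i$. Choose $Y\subseteq X$ minimizing
$$f(Y)+\delta_{i+1}|X\setminus Y|. \tag{1}$$
Serve $Y$ and move $X\setminus Y$ to $Q_{i+1}$.
- *Stage $\ell$.* As soon as the passengers in $Q_\ell$ have spent a total time of 1 in that queue, serve them all.

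At any instant, releases come first, and then the stages act in increasing order. The last stage is the acknowledgment rule of [5].

The minimum in (1) can be found in time polynomial in $|X|$. For each $a=0,\dots,|X|$, compute a largest $Y$ with $\omega(Y)\le a\cdot\mathrm{Cap}$. This is a maximum $k$-colorable subgraph problem, which is polynomial on interval graphs [12].

Before analyzing SIW, we construct an instance that is hard for every online algorithm.

**Example 1.** Let $L,\beta\ge1$ be integers, and set
$$K=4\beta L^3,\qquad M=4\beta L^2K,\qquad s_i=(2L)^i,\qquad P_i=M^{\,i-L}/\mathrm{Cap}\quad(0\le i\le L).$$

A *$0$-cell* is an arc. For $i\ge1$, an *$i$-cell* is a path made of $K$ consecutive *lanes*. Each lane consists of $2L$ consecutive *blocks*, and each block consists of $M$ consecutive $(i-1)$-cells. An $L$-cell has
$$(2LKM)^L=(128\beta^3L^9)^L$$
arcs. Any two lanes in it, of whatever levels, are nested or arc-disjoint.

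A *phase of level $i$* is played on a set $U$ of $M^{L-i}$ distinct $i$-cells. A phase of level 0, called a *step*, releases nothing and lasts $P_0$. A phase of level $i\ge1$ proceeds as follows.

1. *Release.* For every lane of every cell of $U$, release $\mathrm{Cap}\cdot s_i/2$ passengers whose path is that lane.
2. *First half.* For $b=1,\dots,L$ in turn, play a phase of level $i-1$. Its cells are the first $M/K$ cells of block $b$ in every lane of every cell of $U$.
3. *Choice.* Draw $g\in\{1,\dots,K\}$ uniformly and independently of all other draws. Lane number $g$ of each cell of $U$ is called *critical*.
4. *Second half.* For $b=L+1,\dots,2L$ in turn, play a phase of level $i-1$. Its cells are all $M$ cells of block $b$ in every critical lane.
5. *Pause.* Release nothing for time $P_i$.

Each subphase uses exactly $M$ cells inside each cell of $U$, so the recursion is well defined. The random sequence $\sigma$ is one phase of level $L$, started at time 0. All time intervals are closed on the left and open on the right, and their endpoints do not depend on the draws.

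We record three facts about level $i\ge1$.

- **(a)** A phase contains $s_i$ steps, and there are $s_L/s_i$ phases.
- **(b)** For each of the $K$ lane numbers, a phase releases $M^{L-i}\,\mathrm{Cap}\,s_i/2=s_i/(2P_i)$ passengers in item 1. We call these its *own* passengers.
- **(c)** A phase lasts $T_i=2LT_{i-1}+P_i\le2P_i$. This follows by induction from $T_0=P_0$ and $M\ge4L$.

**Theorem 1.** *Let VIPAs wait only at the origin, and let Cap be arbitrary. In Example 1,*

- *every deterministic online algorithm has expected cost at least $Ls_L/2$;*
- *every outcome has a schedule $S$ with $\mathrm{TTL}(S)\le 3s_L$ and $\mathrm{TWT}(S)\le s_L/\beta$.*

*Proof.* **The online cost.** For $t\ge0$, let $\mu_t$ be the uniform probability measure on the $M^L$ arcs of the last step begun by time $t$. If passenger $j$ is served at time $d_j$, charge it
$$c_j=\frac{\mu_{d_j}(I_j)}{\mathrm{Cap}}+(d_j-t_j).$$
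A subtour carries at most Cap passengers on each arc, so the first terms of its passengers sum to at most 1. Hence, for every outcome,
$$\mathrm{ALG}(\sigma)\ge\sum_j c_j. \tag{2}$$

Consider a phase of level $i\ge1$. Every step in one of its subphases has exactly $M^{i-1}$ arcs in each cell of that subphase. This has two consequences.

- Throughout the first half, each lane of the phase has measure $(M/K)M^{i-1-L}=\mathrm{Cap}\cdot P_i/K$.
- Throughout the second half and the pause, each critical lane has measure $M\cdot M^{i-1-L}=\mathrm{Cap}\cdot P_i$.

Condition on all draws except the draw $g$ of this phase. This fixes the cells of the phase and all releases before its second half. It therefore fixes which own passengers are served in the first half. Each of those has charge at least $P_i/K$.

Any other own passenger lies on a critical lane with probability $1/K$, and in that event its charge is at least $P_i$. Indeed, if it is served before the phase ends, the first term of $c_j$ equals $P_i$. Otherwise it has waited through the pause.

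Thus every own passenger has expected charge at least $P_i/K$. By (b), the phase contributes at least $s_i/2$. By (a) and (2), the expected cost is at least $Ls_L/2$.

**The offline schedule.** Fix an outcome. Call a critical lane of a phase $\Phi$ *covered* if it lies in a critical lane of some higher-level phase $\Phi'$ whose first half contains $\Phi$. For each such $\Phi'$, the cells of $\Phi$ are spread equally over the $K$ lane numbers of $\Phi'$. Hence at most a fraction $L/K$ of the critical lanes of $\Phi$ are covered. No lane of level $L$ is covered.

In each phase of level $i\ge1$, divide the own passengers of each lane into $s_i/2$ groups of size Cap. At the start of every step, perform two subtours, loaded as follows.

- The $r$-th group of a noncritical lane takes the *first* subtour of the $r$-th step of the second half.
- The $r$-th group of an uncovered critical lane takes the *second* subtour of the $r$-th step of the first half.

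We check that the lanes sharing a subtour are arc-disjoint. This is clear for lanes of one phase. So consider lanes of two different phases $\Phi$ and $\Phi'$ containing the step, where $\Phi'$ has the higher level.

In a first subtour, $\Phi$ lies in the second half of $\Phi'$. Its lanes then lie in critical lanes of $\Phi'$ and avoid the noncritical ones. In a second subtour, $\Phi$ lies in the first half of $\Phi'$. If the two lanes shared an arc, the lane of $\Phi$ would be covered. Both subtours are therefore feasible.

The own passengers of covered lanes are served when the pause of the parent phase begins. The $2L$ subphases of a parent of level $i+1$ use different blocks, so $s_i/2$ subtours suffice for all of them together. By (a),
$$\mathrm{TTL}(S)\le 2s_L+\sum_{i=1}^{L-1}\frac{s_L}{s_{i+1}}\cdot\frac{s_i}{2}\le 2s_L+\frac{s_L}{4}.$$

It remains to bound the waiting time. By (c), an own passenger of a phase of level $i$ waits at most $2LT_i\le4LP_i$ if its lane is covered. Otherwise it waits at most $2LT_{i-1}\le4LP_i/M$. By (b), the phase contributes at most
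$$\frac LK\cdot\frac{s_i}{2P_i}\cdot4LP_i+K\cdot\frac{s_i}{2P_i}\cdot\frac{4LP_i}{M}
=\Big(\frac{2L^2}{K}+\frac{2LK}{M}\Big)s_i=\frac{s_i}{\beta L}.$$
Summing over all phases gives $\mathrm{TWT}(S)\le s_L/\beta$. ∎

We now show that SIW matches this example up to a constant factor.

**Theorem 2.** *Let VIPAs wait only at the origin, and let Cap be arbitrary. On sequences of width at most $h$, SIW is*

- *$(8\lceil\log_D h\rceil+6,\ 8D+2)$-competitive in general;*
- *$18$-competitive during the lunch scenario, with $D=2$;*
- *$6$-competitive during the morning and evening scenarios.*

*Proof.* Fix a schedule $S^*$ with $N^*$ subtours. Let passenger $j$ wait $w_j^*$ in it, and put $W^*=\sum_jw_j^*$. Let $m_i$ be the number of passengers that ever enter $Q_i$, and let $N_i$ be the number of subtours of stage $i$. We first bound
$$Z=\sum_{i<\ell}N_i+\sum_{i\le\ell}\delta_im_i .$$

Since $m_0\le h\,\mathrm{Cap}\,N^*$ and $\delta_0\le1/(h\,\mathrm{Cap})$, we have $\delta_0m_0\le N^*$.

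Let $i<\ell$. The time grids of the stages are nested, so the set $X$ treated by stage $i$ at time $T$ was released in $(T-\delta_i,T]$. In $S^*$, the set
$$Y^*=\{j\in X: w_j^*\le\delta_i\}$$
is served by subtours performed in $(T-\delta_i,T+\delta_i]$. Hence $f(Y^*)$ is at most the number of these subtours. Each subtour lies in at most two such windows. Comparing the minimizer of (1) with $Y^*$ and summing over $T$ gives
$$N_i+\delta_{i+1}m_{i+1}\le2N^*+\delta_{i+1}\,|\{j:w_j^*>\delta_i\}| .$$
For every $w\ge0$, summing a geometric series gives
$$\sum_{i:\ \delta_i<w}\delta_{i+1}\le2Dw. \tag{3}$$
It follows that
$$Z\le(2\ell+1)N^*+2DW^*. \tag{4}$$

Next, suppose that stage $\ell$ empties its queue at times $\tau_1<\dots<\tau_F$, and put $\tau_0=-\infty$. Delay all of $S^*$ by $\delta_\ell$. The delayed schedule serves no passenger of $Q_\ell$ before it enters that queue.

For each $r$, either the delayed schedule has a subtour in $(\tau_{r-1},\tau_r]$, or it serves the whole $r$-th batch after $\tau_r$. In the second case, the values $w_j^*+\delta_\ell$ sum to at least 1 over that batch. Therefore
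$$F\le N^*+W^*+\delta_\ell m_\ell .$$

Stage $\ell$ uses at most $F+m_\ell/\mathrm{Cap}=F+\delta_\ell m_\ell$ subtours, and the total time spent in $Q_\ell$ is $F$. A passenger served at stage $i<\ell$ waits at most $\delta_i$, and one entering $Q_\ell$ has waited at most $\delta_\ell$. Hence
$$\mathrm{SIW}(\sigma)\le Z+2F+\delta_\ell m_\ell\le4Z+2N^*+2W^* .$$
Together with (4), this proves the first two claims. For $h=1$ we have $\ell=0$ and $Z\le N^*$, which proves the third. ∎

Combining the two theorems gives our main result.

**Corollary 1.** *Let VIPAs wait only at the origin, let Cap be arbitrary, and consider sequences of width at most $h$, where $16\le h\le n$. For deterministic and for randomized algorithms:*

- *The optimal competitive ratio is $\Theta(\log h/\log\log h)$. For arbitrary traffic it is $\Theta(\log n/\log\log n)$.*
- *For fixed $\varepsilon>0$ and $\beta\ge\max\{18,(\log h)^\varepsilon\}$, the best $\alpha$ for which an $(\alpha,\beta)$-competitive algorithm exists is $\Theta(1+\log h/\log\beta)$.*

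*Proof.* The upper bounds follow from Theorem 2, with $D=\lceil\sqrt{\log h}\,\rceil$ and $D=\lfloor(\beta-2)/8\rfloor$ respectively.

For the lower bounds, take $\beta=1$ in the first claim, and round $\beta$ up to an integer in the second. Let $L$ be the largest positive integer with $(128\beta^3L^9)^L\le h$, or $L=0$ if there is none. Since $L\le\log h$, maximality gives
$$L+1=\Omega\Big(\frac{\log h}{\log(\beta\log h)}\Big).$$

If $L\ge1$, place Example 1 within the first $h$ arcs. A randomized algorithm is a distribution over deterministic ones, so Theorem 1 bounds its expected cost as well. A $c$-competitive algorithm must then satisfy $L/2\le4c$, and an $(\alpha,\beta)$-competitive one must satisfy $L/2\le3\alpha+1$. A single passenger shows that $c,\alpha\ge1$, which covers small $L$. ∎

**Remark.** Larger vehicles do not remove the lower bound. If the online VIPAs have capacity $\gamma\cdot\mathrm{Cap}$ with $\gamma\ge1$, divide the charges in (2) by $\gamma$. The expected online cost is still at least $Ls_L/(2\gamma)$.

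### 4.2 Tram mode with waiting at stations

Now a single VIPA may stand anywhere, so one slow subtour can collect passengers released at many different times. We number the positions along a subtour $0,\dots,n$, and put
$$u=\lceil\sqrt n\,\rceil,\qquad \eta=1/(u\cdot\mathrm{Cap}).$$

**MTM ("Move To Median").** The algorithm works in consecutive rounds. Each round starts with an empty VIPA at position $p=0$. An undelivered passenger released during the round is *ahead* if it is on board or waits at a station $\ge p$. Otherwise it is *behind*.

1. Whenever the passengers ahead have accumulated waiting time $2/u$ since the last move, or since the start of the round, weight each of them by its share of that time. Move to a weighted median of their destinations. Before leaving each station, let passengers alight, and admit passengers of the round as long as seats are free.
2. End the round after its $u$-th move, or when the waiting time accumulated by passengers while behind reaches 1. Complete the subtour, delivering those on board. Put the other undelivered passengers of the round into a buffer.
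3. At each multiple of $\eta$, if the buffer $Y$ is nonempty, complete the current subtour, serve $Y$, and drive to $p$ again. This takes at most $f(Y)+1$ additional subtours. It may deliver passengers on board early, but rules 1 and 2 continue as if they were still on board.

At any instant, releases come first, and then the rules act in this order.

**Example 2.** Let $n\ge2$ and $q=\lfloor\sqrt{n/2}\rfloor$. The adversary plays $q$ epochs of duration 3 on consecutive segments of $2q$ arcs. In each epoch it independently draws $r\in\{1,\dots,q\}$ uniformly. Counting times and arcs within the epoch, it releases

- for $s=1,\dots,r$, a passenger on arc $2s$ at time $(s-1)/q$, called *marker $s$*;
- a last passenger on arc $2r-1$ at time $r/q$.

One subtour serves all epochs. It delivers the markers $s<r$ on release, and at time $r/q$ it delivers the last passenger and then marker $r$. The waiting time is $1/q$ per epoch, so $\mathrm{OPT}(\sigma)\le2$.

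Fix a deterministic online algorithm and the draws of earlier epochs. Call marker $s$ *early* if it is delivered before time $s/q$. This property is the same for all $r\ge s$.

If marker $s$ is not early, it waits at least $1/q$ whenever $r\ge s$. If it is early and $r=s$, the last passenger needs a subtour begun after that marker's delivery. Then either a subtour begins within the epoch, or the last passenger waits at least 1.

In both cases, index $s$ contributes at least $(q-s+1)/q^2$ in expectation. Each epoch thus costs at least $1/2$, and the expected online cost is at least $q/2$.

**Theorem 3.** *For one VIPA of arbitrary capacity that may wait at stations, on a circuit with $n\ge2$ arcs,*

- *no online algorithm, even a randomized one, has competitive ratio below $\lfloor\sqrt{n/2}\rfloor/4$;*
- *MTM is $(8\lceil\sqrt n\,\rceil+14)$-competitive.*

*Proof.* The first claim follows from Example 2. For the second, fix a schedule $S^*$ with $N^*\ge1$ subtours and waiting time $W^*$. The rounds occupy disjoint time intervals $(T',T]$, the first beginning before time 0. Call a round *calm* if, during its interval,

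- $S^*$ begins no subtour,
- $S^*$ traverses fewer than $u$ arcs, and
- the passengers of the round accumulate less than $1/u$ waiting time in $S^*$.

We claim that no completed round is calm. Suppose that one is, and that $S^*$ advances in it from position $a$ to position $b$. Then $b-a\le u-1$.

Consider a move of MTM to a median $x$. The passengers with destination $\ge x$ have weight at least $1/u$. By calmness, $S^*$ has delivered one of them before this move, so it has already reached $x$. Likewise, $S^*$ has delivered a passenger of the round with destination $\le x$, so $x>a$. The medians are therefore distinct elements of $(a,b]$, and the round has fewer than $u$ moves. Moreover, MTM never moves to a position that $S^*$ has not yet reached.

Let $z(t)$ count the passengers of the round that are released, but not delivered by $S^*$, at time $t$. At most $z(t)$ of the passengers behind are of this kind.

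Every other passenger behind starts at some station $x\in[a,b)$ and was carried from there by $S^*$. It was thus present when MTM left $x$, and was refused for lack of a seat. Suppose there are $y>0$ such passengers at $x$. Then MTM carried Cap other passengers of the round over the arc leaving $x$. The schedule $S^*$ traverses that arc only once in the round, so it carries at most $\mathrm{Cap}-y$ of those passengers over it. At least $y$ of them stay undelivered in $S^*$ throughout the round. Hence $y\le z(t)$.

So at most $z(t)+(u-1)z(t)=u\,z(t)$ passengers are behind at time $t$. By calmness, their accumulated waiting time is less than 1. Neither condition for ending the round is met, which proves the claim.

Each completed round thus violates one of the three conditions for calmness. The number $R$ of completed rounds therefore satisfies
$$R\le N^*+nN^*/u+uW^*\le(u+1)N^*+uW^*. \tag{5}$$
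Apart from the buffer, each of the at most $R+1$ rounds costs at most one subtour and waiting time 3.

Now consider a buffer $Y$ served at time $T$. It comes from rounds that ended in $(T-\eta,T]$. Let $J$ be the interval from the start of the first of these rounds to $T+\eta$, and let $\nu$ be the number of subtours that $S^*$ begins in $J$.

Call a passenger *slow* if it waits more than $\eta$ in $S^*$. The other passengers of $Y$ are carried by at most $\nu+1$ subtours of $S^*$. Hence
$$f(Y)+1\le 3+\nu+\frac{|\{j\in Y: j\text{ is slow}\}|}{\mathrm{Cap}} .$$

The buffer is served at most $R$ times. Each $J$ is covered by its own rounds together with $(T-\eta,T+\eta]$, so the values $\nu$ sum to at most $3N^*$. There are at most $W^*/\eta=u\,\mathrm{Cap}\,W^*$ slow passengers. Thus rule 3 adds at most $3R+3N^*+uW^*$ subtours.

Finally, there are at most $n\,\mathrm{Cap}\,N^*$ passengers, and each spends at most $\eta$ in the buffer. This adds waiting time at most $uN^*$. With (5), we obtain
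$$\mathrm{MTM}(\sigma)\le4(R+1)+3R+3N^*+uW^*+uN^*\le(8u+14)N^*+8uW^*. \qquad ∎$$

### 4.3 Elevator mode

We return to waiting at the origin, now on a line with the origin $v_0$ at one end. A subtour is a closed walk from $v_0$ that may reverse at any station. Passengers leave the vehicle only at their destinations.

We use *aggregation on a half-line*. Messages arrive over time at points of a half-line and pay for their waiting time. A transmission from point $x$ costs $x$ and clears all pending messages in $[0,x]$. Bienkowski et al. [13] give a deterministic 5-competitive algorithm for this problem.

**SOT ("Start On Transmission").**

- For each passenger $j$, let $\rho_j$ be the distance from $v_0$ to the farther end of its ride. Give the aggregation algorithm a message at $2\rho_j$.
- When that algorithm transmits, serve the corresponding passengers by the subtour constructed below.

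**Theorem 4.** *In elevator mode with waiting only at the origin, SOT is $29$-competitive on every line and for every capacity.*

*Proof.* We compare a subtour with the usual distance and flow bounds (cf. [14]). Let $Y$ be the set to be served, let $\rho=\max_{j\in Y}\rho_j$, and let $\lambda_j$ be the length of the ride of $j$. Start with the walk to distance $\rho$ and back.

From the passengers travelling away from $v_0$, repeatedly remove an inclusion-minimal subfamily that covers all arcs still in use. Such a cover uses each arc at most twice. Combine every Cap consecutive covers into a group, the last group possibly having fewer. An arc used by $x$ of these passengers meets only the first $x$ covers, and hence at most $\lceil x/\mathrm{Cap}\rceil$ groups.

Each group has load at most $2\,\mathrm{Cap}$, so it splits into two sets of load at most Cap. Serve it by inserting two round trips over each maximal path that it covers. Treat the opposite direction in the same way. The resulting subtour has length at most
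$$10\rho+\frac4{\mathrm{Cap}}\sum_{j\in Y}\lambda_j .$$

Any subtour serving $j$ has length at least $2\rho_j$. Hence the optimal aggregation cost is at most $\mathrm{OPT}(\sigma)$, and the aggregation algorithm pays at most $5\,\mathrm{OPT}(\sigma)$. The terms $10\rho$ and the waiting times thus total at most $25\,\mathrm{OPT}(\sigma)$. Since $\sum_j\lambda_j/\mathrm{Cap}\le\mathrm{OPT}(\sigma)$, the claim follows. ∎

### 4.4 Taxi mode

Consider any network with a depot, and any fixed family of admissible subtours from it. We assume that

- every passenger can be served alone, and removing passengers from a subtour keeps it admissible;
- every subtour has length at least a known $c_0>0$;
- every subtour carries at most $H$ passengers in total, where $H$ is known.

Let $f(Y)$ be the least total length of subtours serving $Y$. Run SIW with this $f$, with $\delta_i=D^ic_0/H$ for all $i\ge0$, and with no last stage. Here we make no claim that (1) can be minimized in polynomial time.

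**Theorem 5.** *Under these assumptions, with waiting only at the depot, SIW is $(2\log_DH+7,\ 2D)$-competitive. For $H\ge16$, a suitable $D$ gives ratio $O(\log H/\log\log H)$. This order is optimal over the class of such systems.*

*Proof.* The function $f$ is subadditive. By optimality in (1), passenger $j$ therefore enters $Q_{i+1}$ only if $\delta_{i+1}\le f(\{j\})$. In particular, every passenger is served.

As before, the cost is at most $\delta_0m_0$ plus the sum of all minima in (1). For any schedule $S^*$, we have $\delta_0m_0\le\mathrm{TTL}(S^*)$.

At stage $i$, compare the minimizer with the set of passengers in $X$ that wait at most $\delta_i$ in $S^*$ and whose subtour in $S^*$ has length at most $H\delta_{i+1}$. By (3), the penalties for passengers failing the first condition total at most $2D\,\mathrm{TWT}(S^*)$.

Now fix a subtour of $S^*$ of length $c$. The penalties for its passengers failing the second condition total at most
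$$\sum_{i:\ H\delta_{i+1}<c}H\delta_{i+1}\le2c.$$
The subtour itself is used in at most two comparisons per stage, and only when $\delta_i\le c\le H\delta_{i+1}$. At most $\log_DH+2$ stages satisfy these inequalities. Summing over the subtours proves the first claim.

Taking $D=\lceil\sqrt{\log H}\,\rceil$ gives the stated ratio. Optimality follows from Corollary 1, applied to a circuit with $n=H$ and $\mathrm{Cap}=1$. ∎

The proof uses no geometry. It applies to any monotone subadditive service cost with a known positive lower bound, by regarding each set of at most $H$ requests as a subtour.

## 5 Concluding Remarks

The table summarizes the ratios for tour length plus waiting time. The first five rows do not depend on the capacity.

| Mode | Vehicles wait | Traffic | Algorithm | Ratio |
|---|---|---|---|---|
| Tram | at the origin | general | SIW | $\Theta(\log n/\log\log n)$, optimal |
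| Tram | at the origin | lunch | SIW | at most 18 |
| Tram | at the origin | morning, evening | SIW | at most 6 |
| Tram, one VIPA | at stations | general | MTM | $\Theta(\sqrt n)$, optimal |
| Elevator | at the origin | general | SOT | at most 29 |
| Taxi | at the depot | at most $H$ passengers per subtour | SIW | $O(\log H/\log\log H)$ |

With waiting at the origin, a one-way circuit of unit capacity is thus as hard, in terms of $H$, as any network. A two-way line, in contrast, admits a constant ratio.

The following questions are not settled here:

- the combined objective for a bounded fleet whose travel times cannot be neglected;
- several VIPAs that may wait at stations;
- whether the factor $O(\log n/\log\log n)$ on tour length can be combined with a constant factor on waiting time.
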